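# A SHORT PROOF OF THE SEPARATION RATES OF TWO DISTANCE-BASED FAMILIES OF TESTS OF UNIFORMITY

Claude

*Autonomous unpublished manuscript*

We consider the two families of tests of uniformity that Brécheteau (2025a) builds from distance-to-measure signatures on a compact metric space. We give a short, elementary proof of their separation rates when the distance to the uniform measure is a positive constant. This is the setting of the original bounds, and it includes every mass parameter on an infinite homogeneous space. In this setting the proof holds for every sample size, with explicit constants. It also gives the rate $n^{-1/2}$ against i.i.d. alternatives separated in signature distance, with no regularity assumption, and we show that this rate is optimal. For the other mass parameters, we prove the original rates apart from exceptional cases, for which we give counterexamples. We recover the original consistency theorem for every mass parameter.

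## 1. Introduction.

### 1.1. *Testing uniformity with distances.*

Uniformity of a sample on a compact manifold can be tested through harmonics, as in Giné (1975), or through nearest neighbours, as in Ebner, Henze and Yukich (2018). The tests of Brécheteau (2025a) are of the second kind and need only a metric. They use the distance-to-measure (DTM) of Chazal, Cohen-Steiner and Mérigot (2011), through the DTM-signature of Brécheteau (2019). Fluctuations of the empirical DTM are studied in Chazal, Massart and Michel (2016) and Chazal et al. (2018).

The main result of Brécheteau (2025a), Theorem 3.2, bounds the separation rates of these tests against five classes of alternatives. That paper first bounds the Wasserstein distance between a signature and its empirical version, in three regimes (Proposition 2.2), using arguments of Chazal, Massart and Michel (2016) and transport bounds of Bobkov and Ledoux (2019). It then carries these bounds over to barycenters (Proposition 2.7). We know of no other proof. Our comparison relies on the account in the main text of that paper; we have not examined the detailed proofs in its supplement, Brécheteau (2025b).

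### 1.2. *Measures on homogeneous spaces.*

Let $(\mathscr X,\mathrm d)$ be a compact metric space of diameter $D>0$, and let $\mathscr P(\mathscr X)$ be its set of Borel probability measures. Write $\mathrm B_{x,r}$ and $\overline{\mathrm B}_{x,r}$ for open and closed balls, and set
$$\delta_{\mu,l}(x)=\inf\{r>0:\ \mu(\overline{\mathrm B}_{x,r})>l\}.$$
Let $l_0=1/|\mathscr X|$ if $\mathscr X$ is finite, and $l_0=0$ otherwise.

DEFINITION 1.1. *Let $h_0\in(l_0,1]$. A measure $\mu_0\in\mathscr P(\mathscr X)$ is $h_0$-uniform if neither $\delta_{\mu_0,h_0}(x)$ nor any of the masses $\mu_0(\mathrm B_{x,r})$, for $r\le\delta_{\mu_0,h_0}(x)$, depends on $x$. When $h_0=1$, all radii are concerned and $\mathscr X$ is called homogeneous.*

We fix such a measure $\mu_0$. It has full support, it gives mass $l_0$ to each point, and $\delta_{\mu_0,l}$ is a constant function for every $l\le h_0$.

Throughout, $p\in\{1,2\}$. The Wasserstein distance $\mathcal W_p(\mu,\nu)$ is the minimum of $\mathbb E[\mathrm d(Y,Y')^p]^{1/p}$ over couplings of $Y\sim\mu$ and $Y'\sim\nu$. On both $\mathscr X$ and $[0,D]$, it makes the set of probability measures a compact metric space, and
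$$\mathcal W_1^2\le\mathcal W_2^2\le D\,\mathcal W_1;$$
see Villani (2008).

The observation is $\boldsymbol\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. We write $\mathbb P_\mu,\mathbb E_\mu$ when the $X_i$ are i.i.d. from $\mu$, and $\mathbb P_\Pi,\mathbb E_\Pi$ when $\boldsymbol\mu_n$ has an arbitrary law $\Pi$. The null hypothesis is $\Pi=\Pi_0$, the law of $\boldsymbol\mu_n$ under $\mathbb P_{\mu_0}$.

### 1.3. *Contributions and organisation of the paper.*

Our main contribution is a short proof of the five separation rates, Theorem 3.2, for mass parameters $l_0<h\le h_0$. In this range the DTM of $\mu_0$ is a positive constant $\mathrm d_h$. The original argument also needs this, since its quantile bound (3.21) divides by $\mathrm d_h$.

The simplification is that *the signature of the alternative need not be estimated*. As noted in Brécheteau (2025a), the signature of $\mu_0$ is a Dirac mass. The Wasserstein distance to a Dirac mass is an $L^p$ norm, so the power depends on a single sample mean, which a variance bound controls. Likewise, medians and barycenters enter only through their defining minimality.

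The proof therefore uses no convergence rate for empirical measures in Wasserstein distance, no empirical process bound and no structure theory of barycenters. The five cases reduce to two inequalities, valid for every $n$. The regularity assumptions on i.i.d. alternatives disappear, and the original rate $n^{-1/4}$ improves to $n^{-1/2}$.

Three complements follow; the main proof uses none of them.

- Theorem 3.1 recovers the original consistency theorem for all $h$.
- Proposition 3.1 treats $h\notin(l_0,h_0]$, because the original rates are stated for all $h\in(0,1]$. They remain valid there, apart from cases in which we give counterexamples.
- Theorem 3.3 raises the original lower bound from $n^{-1}$ to $n^{-1/2}$, for $l_0<h\le h_0$.

Our three theorems carry the numbers of their counterparts in Brécheteau (2025a). Section 2 states the estimates on signatures, and Section 3 the results on tests. Section S.1 contains the entire proof of Theorem 3.2, and Section S.2 proves the complements.

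## 2. Signatures under sampling.

### 2.1. *Generalities.*

DEFINITION 2.1 (Chazal, Cohen-Steiner and Mérigot (2011); Brécheteau (2019, 2025a)). *For $h\in(0,1]$ and $\mu\in\mathscr P(\mathscr X)$, the DTM $\mathrm d_{\mu,h}:\mathscr X\to[0,D]$ is given by*
$$\mathrm d_{\mu,h}^2(x)=\frac1h\int_0^h\delta_{\mu,l}^2(x)\,\mathrm dl.$$
*The signature $s_h(\mu)$ is the law of $\mathrm d_{\mu,h}(X)$ for $X\sim\mu$.*

We abbreviate $s_0=s_h(\mu_0)$ and $\mathbf s=s_h(\boldsymbol\mu_n)$. For $h\le h_0$, the function $\mathrm d_{\mu_0,h}$ is a constant $\mathrm d_h$. Hence $s_0=\delta_{\mathrm d_h}$ and, for every $\mu$,
$$\mathcal W_p(s_h(\mu),s_0)=\|\mathrm d_{\mu,h}-\mathrm d_h\|_{L^p(\mu)}.\tag{2.1}$$
Since points have mass $l_0$, we have $\mathrm d_h>0$ exactly when $h>l_0$. For $l_0<h\le h_0$, we set
$$K=\frac{D^2}{h\,\mathrm d_h}\ \ge D.$$

### 2.2. *Stability results.*

The first estimate concerns the squared DTM at the sample points.

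LEMMA 2.1. *For all $h\in(0,1]$, $n\ge1$ and $\mu\in\mathscr P(\mathscr X)$, the variable $R=\|\mathrm d^2_{\boldsymbol\mu_n,h}-\mathrm d^2_{\mu,h}\|_{L^2(\boldsymbol\mu_n)}$ satisfies*
$$\mathbb E_\mu[R^2]\le\frac{D^4}{h^2n}.$$

The proof, in Section S.1.1, integrates distribution functions instead of quantile functions. This idea is used for the DTM in Chazal, Massart and Michel (2016) and Chazal et al. (2018). An analogous argument is known for the conditional value-at-risk; see Prashanth and Bhat (2022).

The next statement replaces the convergence rates for signatures. It loses a factor 2, which does not affect a separation rate.

PROPOSITION 2.1. *Let $l_0<h\le h_0$. Then*
$$\mathbb E_{\mu_0}[\mathcal W_2^2(\mathbf s,s_0)]\le K^2/n.\tag{2.2}$$
*Moreover, for every $\mu\in\mathscr P(\mathscr X)$ there is a random variable $Z\ge0$ such that*
$$\mathcal W_p(s_h(\mu),s_0)\le2\,\mathcal W_p(\mathbf s,s_0)+Z,\qquad\mathbb E_\mu[Z]\le2K/\sqrt n.\tag{2.3}$$

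See Section S.1.2 for the proof.

## 3. Statistical tests for uniformity.

### 3.1. *The two families of tests and their alternatives.*

For a law $\Pi$, choose
$$m_p(\Pi)\in\mathop{\arg\min}_{s\in\mathscr P([0,D])}\mathbb E_\Pi[\mathcal W_p^p(\mathbf s,s)],\qquad\text{and set}\quad\mathcal V_p(\Pi)=\mathbb E_\Pi[\mathcal W_p(\mathbf s,m_p(\Pi))].$$
Minimisers exist by compactness. The measure $m_1(\Pi)$ is a *median signature*, and $m_2(\Pi)$ is the *barycenter signature*. The test statistics are
$$T_1=\mathcal W_1(\mathbf s,s_0),\qquad T_2=\mathcal W_2(\mathbf s,m_2(\Pi_0)).$$
Given $\alpha\in(0,1)$, let
$$q_p=\inf\{t:\ \mathbb P_{\mu_0}(T_p\le t)\ge1-\alpha\},\qquad\phi_p=\mathbb 1_{T_p>q_p}.$$
Both tests have level $\alpha$ by construction. In Brécheteau (2025a), $\phi_1$ is written $\phi^{\mathrm{hom}}_{n,h}$ and $\phi_2$ is written $\phi^{\mathrm{iid}}_{n,h}$.

The separation from the null hypothesis is measured by
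$$\Gamma_p(\Pi)=\mathcal W_p(m_p(\Pi),m_p(\Pi_0))\qquad\text{or}\qquad\Delta_p(\mu)=\mathcal W_p(s_h(\mu),s_0).$$
For a law $s$ on $\mathbb R$ with density $f$ and distribution function $F$, let $J(s)=\int F(1-F)/f$, with $0/0=0$. Fix $\epsilon,l_h,c_J>0$ and $r\ge2$. The five original classes of alternatives are the following, where $c>0$.

| Case | Test | Alternatives |
|---|---|---|
| 1 | $\phi_1$ | laws $\Pi$ with $\Gamma_1(\Pi)\ge cn^{-1/2}$ and $\mathcal V_1(\Pi)\le\epsilon n^{-1/2}$ |
| 2 | $\phi_2$ | laws $\Pi$ with $\Gamma_2(\Pi)\ge cn^{-1/r}$ and $\mathcal V_2(\Pi)\le\epsilon n^{-1/r}$ |
| 3 | $\phi_1$ | i.i.d. samples with $\Delta_1(\mu)\ge cn^{-1/2}$ and $\mathrm d_{\mu,h}\ge l_h$ on $\mathrm{Supp}(\mu)$ |
| 4 | $\phi_2$ | i.i.d. samples with $\Delta_2(\mu)\ge cn^{-1/4}$ and $\mathrm d_{\mu,h}\ge l_h$ on $\mathrm{Supp}(\mu)$ |
| 5 | $\phi_2$ | i.i.d. samples with $\Delta_2(\mu)\ge cn^{-1/2}$, $\mathrm d_{\mu,h}\ge l_h$ on $\mathrm{Supp}(\mu)$ and $J(s_h(\mu))\le c_J$ |

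In each case, let $\beta_n(c)$ be the supremum of $\mathbb P(\phi_p=0)$ over the class. The assertion of Brécheteau (2025a, Theorem 3.2) is
$$\forall\alpha,\beta\in(0,1),\ \exists C>0,\ \forall c\ge C,\qquad\limsup_{n\to\infty}\big[\mathbb P_{\mu_0}(\phi_p=1)+\beta_n(c)\big]\le\alpha+\beta.\tag{3.1}$$

The next lemma contains all that we use about the tests. It is proved in Section S.1.3.

LEMMA 3.1. *Let $h\in(0,1]$ and $\kappa_p=\mathbb E_{\mu_0}[\mathcal W_p^p(\mathbf s,s_0)]^{1/p}$. Then $\mathcal W_p(m_p(\Pi_0),s_0)\le2\kappa_p$, and*
$$\phi_p=0\quad\Longrightarrow\quad\mathcal W_p(\mathbf s,s_0)\le3\kappa_p/\alpha.\tag{3.2}$$
*Consequently, for every law $\Pi$,*
$$\Gamma_p(\Pi)\,\mathbb P_\Pi(\phi_p=0)\le\mathcal V_p(\Pi)+5\kappa_p/\alpha.\tag{3.3}$$

### 3.2. *Consistency and separation rates.*

#### 3.2.1. *Consistency.*

THEOREM 3.1. *Let $h\in(0,1]$ and $c>0$. The power of each of the two tests tends to 1:*

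*(a) along any sequence $(\Pi_n)_{n\ge1}$ such that $\Gamma_2(\Pi_n)>c$ and $\mathcal W_2(\mathbf s,m_2(\Pi_n))\to0$ in probability;*

*(b) uniformly over laws with $\Gamma_2(\Pi)>c$ and $\mathcal V_2(\Pi)\le\epsilon_n$, for any sequence $\epsilon_n\to0$;*

*(c) uniformly over i.i.d. samples with $\Delta_1(\mu)>c$;*

*(d) uniformly over i.i.d. samples with $\mathcal W_2(\mu,\mu_0)>c$, provided that $\mu_0$ is the only measure with signature $s_0$.*

See Section S.2.2 for the proof.

#### 3.2.2. *Upper bounds on the separation rates.*

We now state the main result.

THEOREM 3.2. *Let $l_0<h\le h_0$. For all $n\ge1$, all laws $\Pi$ and all $\mu\in\mathscr P(\mathscr X)$,*
$$\Gamma_p(\Pi)\,\mathbb P_\Pi(\phi_p=0)\le\mathcal V_p(\Pi)+\frac{5K}{\alpha\sqrt n},\tag{3.4}$$
$$\Delta_p(\mu)\,\mathbb P_\mu(\phi_p=0)\le\frac{8K}{\alpha\sqrt n}.\tag{3.5}$$
*In particular, (3.1) holds in all five cases with $C=(\epsilon+8K/\alpha)/\beta$, and the bound $\alpha+\beta$ holds for every $n$.*

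The proof is completed in Section S.1.4. Neither $l_h$ nor $c_J$ appears in (3.5).

On an infinite homogeneous space, $(l_0,h_0]=(0,1]$. The next proposition deals with the parameters that remain on other spaces.

PROPOSITION 3.1. *Assertion (3.1) also holds for $h\in(0,1]\setminus(l_0,h_0]$, with the following exceptions:*

- *Case 1, when $h=l_0$;*
- *Case 2 with $r<4$, when $h=l_0$ or $h>h_0$.*

*In each of these situations, there is a space on which (3.1) is false.*

See Section S.2.3 for the proof and the counterexamples.

#### 3.2.3. *A matching lower bound for i.i.d. alternatives.*

THEOREM 3.3. *Let $l_0<h\le h_0$. There is $c_0>0$ such that, for all $n\ge1$, all $0<c\le c_0/2$ and every test $\phi$,*
$$\mathbb P_{\mu_0}(\phi=1)+\sup_{\mu:\ \Delta_p(\mu)\ge c/\sqrt n}\mathbb P_\mu(\phi=0)\ge1-c/c_0.$$

The proof, in Section S.2.4, uses Le Cam's two-point method; see Tsybakov (2009). The perturbation is built from the function that linearises the squared DTM in Chazal et al. (2018).

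## 4. Conclusions and Perspectives.

For $l_0<h\le h_0$, the separation rates of both tests follow from two second-moment computations. In this range, both tests attain the minimax rate $n^{-1/2}$ against i.i.d. alternatives separated in signature distance. We have not optimised the dependence of $K$ on $h$. That dependence matters if $h$ decreases with $n$, and the local bounds of Chazal, Massart and Michel (2016) would be a natural starting point for studying it.

## S.1. Proof of the main theorem.

### S.1.1. *Proof of Lemma 2.1.*

Let $F_{\mu,x}(t)=\mu\{y:\mathrm d(x,y)^2\le t\}$. For $l<1$, the number $\delta^2_{\mu,l}(x)$ is the length of the interval $\{t\in[0,D^2]:F_{\mu,x}(t)\le l\}$. Integrating over $l\in(0,h)$ gives
$$\mathrm d^2_{\mu,h}(x)=\frac1h\int_0^{D^2}\big(h-F_{\mu,x}(t)\big)_+\,\mathrm dt.\tag{S.1}$$
The positive part is 1-Lipschitz, so by the Cauchy–Schwarz inequality,
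$$R^2\le\frac{D^2}{h^2}\cdot\frac1n\sum_{i=1}^n\int_0^{D^2}\big(F_{\boldsymbol\mu_n,X_i}(t)-F_{\mu,X_i}(t)\big)^2\,\mathrm dt.$$
Given $X_i$, the variable $nF_{\boldsymbol\mu_n,X_i}(t)$ is distributed as $1+\mathrm{Bin}(n-1,u)$, where $u=F_{\mu,X_i}(t)$. The integrand thus has conditional expectation
$$\frac{(1-u)^2+(n-1)u(1-u)}{n^2}\le\frac1n.$$
Taking expectations proves the lemma. ∎

### S.1.2. *Proof of Proposition 2.1.*

Write $d=\mathrm d_h$. For $a\ge0$ we have $d|a-d|\le|a^2-d^2|$. When $\mu=\mu_0$, (2.1) therefore gives $\mathcal W_2(\mathbf s,s_0)\le R/d$, and (2.2) follows from Lemma 2.1.

Next, for all $a,b\ge0$,
$$|a-d|\le2|b-d|+|a^2-b^2|/d.\tag{S.2}$$
If $b\ge d$, this follows from $d|a-b|\le|a^2-b^2|$. If $b<d$, it follows from $d|a-d|\le|a^2-d^2|\le|a^2-b^2|+2d|b-d|$.

Let $f=|\mathrm d_{\mu,h}-d|\le D$, and put
$$\Delta=\|f\|_{L^p(\mu)}=\mathcal W_p(s_h(\mu),s_0),\qquad U=\|f\|_{L^p(\boldsymbol\mu_n)}.$$
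If $\Delta=0$, take $Z=0$. Otherwise, apply (S.2) with $a=\mathrm d_{\mu,h}$ and $b=\mathrm d_{\boldsymbol\mu_n,h}$, and take norms in $L^p(\boldsymbol\mu_n)$. By (2.1),
$$U\le2\,\mathcal W_p(\mathbf s,s_0)+R/d.$$
The variable $U^p$ is the average of the i.i.d. variables $f(X_i)^p$, whose mean is $\Delta^p$. Hence, for $p\in\{1,2\}$,
$$\Delta^{p-1}\,\mathbb E_\mu|U-\Delta|\le\mathbb E_\mu|U^p-\Delta^p|\le\Big(\frac1n\int f^{2p}\,\mathrm d\mu\Big)^{1/2}\le\frac{D\,\Delta^{p-1}}{\sqrt n}.$$
So $Z=R/d+|U-\Delta|$ has mean at most $(K+D)/\sqrt n\le2K/\sqrt n$, and it satisfies (2.3). ∎

### S.1.3. *Proof of Lemma 3.1.*

Let $m=m_p(\Pi_0)$. Since $s_0$ is a competitor in the definition of $m$, we have $\mathbb E_{\mu_0}[\mathcal W_p^p(\mathbf s,m)]\le\kappa_p^p$. Thus $\mathcal W_p(\mathbf s,m)$ and $\mathcal W_p(\mathbf s,s_0)$ both have mean at most $\kappa_p$ under the null hypothesis.

The triangle inequality gives $\mathcal W_p(m,s_0)\le2\kappa_p$, and Markov's inequality gives $q_p\le\kappa_p/\alpha$. On the event $\{\phi_p=0\}$, it follows that $\mathcal W_p(\mathbf s,s_0)\le q_p+2\kappa_p\le3\kappa_p/\alpha$. On the same event,
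$$\Gamma_p(\Pi)\le\mathcal W_p(m_p(\Pi),\mathbf s)+\mathcal W_p(\mathbf s,s_0)+\mathcal W_p(s_0,m)\le\mathcal W_p(m_p(\Pi),\mathbf s)+5\kappa_p/\alpha.$$
Integrating over this event under $\mathbb P_\Pi$ gives (3.3). ∎

### S.1.4. *Proof of Theorem 3.2.*

By (2.2), $\kappa_1\le\kappa_2\le K/\sqrt n$, so (3.3) gives (3.4). By (2.3) and (3.2), on the event $\{\phi_p=0\}$,
$$\Delta_p(\mu)\le\frac{6K}{\alpha\sqrt n}+Z.$$
Integrating over this event under $\mathbb P_\mu$ gives (3.5).

Finally, (3.4) gives $\beta_n(c)\le(\epsilon+5K/\alpha)/c$ in Cases 1 and 2, because $r\ge2$. Likewise, (3.5) gives $\beta_n(c)\le8K/(\alpha c)$ in Cases 3, 4 and 5. Both bounds are at most $\beta$ when $c\ge C$, and the tests have level $\alpha$. ∎

## S.2. Proofs of the complements.

### S.2.1. *Bounds for an arbitrary mass parameter.*

Let $h\in(0,1]$ and $\mu\in\mathscr P(\mathscr X)$. As in Brécheteau (2019), we pass through the measure $\mathbf s'=\frac1n\sum_i\delta_{\mathrm d_{\mu,h}(X_i)}$. Under $\mathbb P_\mu$, it is the empirical measure of an i.i.d. sample from $s_h(\mu)$.

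On the line, $\mathcal W_1$ is the $L^1$ distance between distribution functions, so the binomial variance gives $\mathbb E_\mu\mathcal W_1(\mathbf s',s_h(\mu))\le D/\sqrt n$. Matching the $i$-th atoms of $\mathbf s$ and $\mathbf s'$ gives $\mathcal W_2^2(\mathbf s,\mathbf s')\le R$, because $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$. With Lemma 2.1 and $\mathcal W_2^2\le D\mathcal W_1$, we obtain
$$\mathbb E_\mu[\mathcal W_2^2(\mathbf s,s_h(\mu))]^{1/2}\le2Dh^{-1/2}n^{-1/4}.\tag{S.3}$$
If $\mathrm d_{\mu,h}\ge l>0$ on $\mathrm{Supp}(\mu)$, the same matching gives $\mathcal W_2(\mathbf s,\mathbf s')\le R/l$. In that case
$$\mathbb E_\mu[\mathcal W_2^2(\mathbf s,\mathbf s')]^{1/2}\le\frac{D^2}{hl\sqrt n},\qquad\mathbb E_\mu\mathcal W_1(\mathbf s,s_h(\mu))\le\frac{2D^2}{hl\sqrt n}.\tag{S.4}$$

### S.2.2. *Proof of Theorem 3.1.*

By (S.3), $\kappa_1\le\kappa_2\to0$. Lemma 3.1 and $\mathcal W_2^2\le D\mathcal W_1$ then show that, beyond a deterministic value of $n$, acceptance by either test puts $\mathbf s$ within $\mathcal W_2$-distance $c/2$ of both $s_0$ and $m_2(\Pi_0)$.

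In (a) and (b), acceptance therefore forces $\mathbf s$ to be at distance more than $c/2$ from its own barycenter. The probability of this event tends to zero, by assumption in (a) and by Markov's inequality in (b). In (c), acceptance forces $\mathcal W_2(\mathbf s,s_h(\mu))>c/2$, and (S.3) applies uniformly in $\mu$.

For (d), let $(Y,Y')$ be a $\mathcal W_1$-optimal coupling of two measures $\mu,\nu$. By (S.1),
$$h\,|\mathrm d^2_{\mu,h}(x)-\mathrm d^2_{\nu,h}(x')|\le\mathbb E|\mathrm d(x,Y)^2-\mathrm d(x',Y')^2|\le2D\big(\mathrm d(x,x')+\mathcal W_1(\mu,\nu)\big).$$
Integrating in $(x,x')$ against the same coupling gives $\mathcal W_2^2(s_h(\mu),s_h(\nu))\le4D\,\mathcal W_1(\mu,\nu)/h$. So $\Delta_1$ is continuous. By assumption it is positive on the compact set $\{\mu:\mathcal W_2(\mu,\mu_0)\ge c\}$. It is therefore bounded away from zero there, and (c) applies. ∎

### S.2.3. *Proof of Proposition 3.1.*

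The triangle inequality and (3.2) give
$$\Delta_p(\mu)\,\mathbb P_\mu(\phi_p=0)\le\mathbb E_\mu\mathcal W_p(\mathbf s,s_h(\mu))+3\kappa_p/\alpha.\tag{S.5}$$
By (S.3), both $\kappa_2$ and the right-hand side are $O(n^{-1/4})$, uniformly in $\mu$. Together with (3.3), this proves Case 4, and Case 2 with $r\ge4$, for every $h$. It also settles any class of i.i.d. alternatives on which $\Delta_p$ is bounded away from zero.

*The range $h\le l_0$.* Here $s_0=\delta_0$. In Cases 3 and 5 we thus have $\Delta_p(\mu)\ge l_h$, which settles them. If $h<l_0$, then $\mathbf s=\delta_0$ unless some point of the finite set $\mathscr X$ has empirical mass below $h$. By Chebyshev's inequality, this has probability $O(1/n)$ under the null hypothesis. So $\kappa_2=O(n^{-1/2})$, and (3.3) gives Cases 1 and 2.

*The range $h>h_0$.* Here $\mathrm d_{\mu_0,h}\ge\mathrm d_{h_0}>0$, so (S.4) applies to $\mu_0$ and gives $\kappa_1=O(n^{-1/2})$. Case 1 follows from (3.3), and Case 3 from (S.4) and (S.5).

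For Case 5, and only here, we use Bobkov and Ledoux (2019, Theorem 5.1): the empirical measure $\hat s_n$ of an i.i.d. $n$-sample from a law $s$ on $\mathbb R$ satisfies
$$e_n(s)^2:=\mathbb E\,\mathcal W_2^2(\hat s_n,s)\le\frac{2J(s)}{n+1}.$$
If $s_0$ is not a $\mathcal W_2$-limit of signatures with $J\le c_J$, then $\Delta_2$ is bounded away from zero on the class, and we are done. Otherwise $e_n(s_0)^2\le2c_J/(n+1)$, since coupling the samples term by term shows that $e_n$ is 2-Lipschitz for $\mathcal W_2$. The first bound in (S.4) then makes both terms on the right of (S.5) $O(n^{-1/2})$, uniformly over the class.

*The counterexamples.* Take $\alpha=1/4$. In each example we choose $E\subset\mathscr X$ with $\mu_0(E)=1/2$, and set $\xi=|\boldsymbol\mu_n(E)-1/2|$. By the central limit theorem, the null probabilities of
$$A=\{\sqrt n\,\xi\le1/4\},\qquad B=\{1/2\le\sqrt n\,\xi\le1\}$$
have limits greater than $\alpha$. For large $n$, each event therefore contains a configuration accepted by $\phi_p$. This remains true after discarding an event of vanishing probability.

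Suppose that the signatures of these two configurations are at $\mathcal W_p$-distance at least $\eta n^{-1/4}$, for a fixed $\eta>0$. One of them is then at distance at least $\eta n^{-1/4}/2$ from $m_p(\Pi_0)$. The point mass $\Pi$ at that configuration satisfies
$$\mathcal V_p(\Pi)=0,\qquad\Gamma_p(\Pi)\ge\eta n^{-1/4}/2,\qquad\mathbb P_\Pi(\phi_p=0)=1.$$
This contradicts (3.1) in Case 1 if $p=1$, and in Case 2 with $r<4$ if $p=2$. It remains to exhibit the separation.

For $h=l_0$, take $\mathscr X=\{0,1\}$, $h=1/2$ and $E=\{0\}$. By (S.1),
$$\mathbf s=(\tfrac12+\xi)\,\delta_0+(\tfrac12-\xi)\,\delta_{\sqrt{2\xi}}.$$
The mean of this measure is at most $n^{-1/4}/(2\sqrt2)$ on $A$, and at least $(\frac12-o(1))n^{-1/4}$ on $B$. This gives the separation for both values of $p$.

For $h>h_0$, take $\mathscr X=\{\pm1,\pm2\}\subset\mathbb R$ with equal masses, $h_0=1/3$, $h=1$ and $E=\{\pm1\}$. Then $\mathrm d^2_{\mu_0,1}(x)=x^2+5/2$. With probability tending to one, $\mathrm d_{\boldsymbol\mu_n,1}$ is below $2$ on $E$ and above $5/2$ outside $E$. Any coupling of the two signatures must then move mass at least $n^{-1/2}/4$ over a distance at least $1/2$. Their $\mathcal W_2$-distance is thus at least $n^{-1/4}/4$. ∎

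### S.2.4. *Proof of Theorem 3.3.*

The set $\{t\ge0:F_{\mu_0,x}(t)<h\}$ is an interval $[0,\tau)$, where $\tau=\sup_{l<h}\delta^2_{\mu_0,l}>0$ does not depend on $x$. Put $k_x(y)=(\tau-\mathrm d(x,y)^2)_+$. By (S.1), every $\mu$ satisfies
$$h\,\mathrm d^2_{\mu,h}(x)\ge\int_0^\tau\big(h-F_{\mu,x}(t)\big)\,\mathrm dt=h\tau-\int k_x\,\mathrm d\mu,$$
with equality for $\mu=\mu_0$.

Fix $z\in\mathscr X$ and let $g=(k_z-\int k_z\,\mathrm d\mu_0)/\tau$, so that $|g|\le1$. For $0<\theta\le1/2$, the probability measure $\mu_\theta=(1-\theta g)\mu_0$ satisfies
$$h\big(\mathrm d^2_{\mu_\theta,h}(x)-\mathrm d_h^2\big)\ge\theta\int k_x\,g\,\mathrm d\mu_0.$$
At $x=z$, the integral equals $\mathrm{Var}_{\mu_0}(k_z)/\tau$. This is positive, because $k_z$ is continuous and nonconstant and $\mu_0$ has full support. By continuity in $x$, the integral is at least some $\gamma>0$ on a ball $B$ around $z$. Since $\mu_\theta\ge\mu_0/2$, (2.1) gives
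$$\Delta_p(\mu_\theta)\ge\Delta_1(\mu_\theta)\ge c_0\theta,\qquad c_0=\frac{\gamma\,\mu_0(B)}{4Dh}>0.$$

Take $\theta=c/(c_0\sqrt n)$, so that $\Delta_p(\mu_\theta)\ge c/\sqrt n$ and $n\theta^2\le1/4$. The likelihood ratio $L=\prod_i(1-\theta g(X_i))$ satisfies
$$\mathbb E_{\mu_0}[(L-1)^2]\le(1+\theta^2)^n-1\le2n\theta^2.$$
For every test $\phi$, it follows that
$$\mathbb P_{\mu_0}(\phi=1)+\mathbb P_{\mu_\theta}(\phi=0)\ge1-\tfrac12\,\mathbb E_{\mu_0}|L-1|\ge1-\theta\sqrt n=1-c/c_0.\qquad∎$$
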